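\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm,algorithmic,hyperref}

\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}
\title{Gradient Noise Takes LION Beyond the $1/K$ Rate\\ on All Smooth Convex Functions}
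\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LION optimizer takes a sign step in every coordinate, however small the gradient is. Existing analyses pay for the curvature along each such step, so their guarantees on smooth convex problems stop at $\bO(1/K)$ after $K$ iterations, even with exact gradients. We prove that gradient noise lets LION pass this barrier. The algorithm is unmodified, its hyperparameters are constant, and its momentum coefficients obey $1-\beta_1=\sqrt{1-\beta_2}$, as the default pair $(0.9,0.99)$ does. The noise is additive with independent, regular coordinates, for example Gaussian. If its relative level is $K^{-\nu}$ with $1/2<\nu<1$, then LION converges at the rate $\tilde\bO(K^{-1-c})$ with an explicit $c=c(\nu)>0$. This holds for every smooth convex function with a minimizer in the weight decay box, in every dimension, with no further assumption on the Hessian. No algorithm has such a rate for $\nu\le 1/2$. Our exponent is small, at most $1/300$, and is not optimized. The main step is to show that the fluctuations of the gradient along the trajectory cannot concentrate on a few coordinates.
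\end{abstract}
\end{frontmatter}

\section{Introduction}

When a deep network is trained with large batches, the training time is governed by the number of sequential updates. Reducing this number is the classical purpose of momentum \cite{nesterov,lan}.

LION \cite{lion} was found by program search. It takes the sign of a mixture of the momentum and the current gradient, and it uses different coefficients for forming this mixture and for updating the momentum. Its discoverers report that both coefficients are needed and that LION favors large batches.

Dong, Li and Lin \cite{dong} proved that LION converges at the rate $\bO(\sqrt d K^{-1/4})$ in the gradient $\ell_1$ norm on nonconvex problems of dimension $d$. They also observed experimentally that the gradients are spread over the coordinates, in which case this rate matches that of SGD. Under their assumptions no algorithm has a better dependence on $K$ in high dimension \cite{arjevani}. To learn whether the momentum of LION can improve the \emph{order} of convergence, it is therefore natural to turn to smooth convex problems.

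Here the sign creates an obstacle. With learning rate $\eta$, a sign step has Euclidean length $\eta\sqrt d$, and on an $L$-smooth function it incurs a curvature error of order $Ld\eta^2$. With weight decay $\lambda$, the iterates lie in a box of Euclidean radius $D=\sqrt d/\lambda$. Crossing this box in $K$ steps requires $\eta\gtrsim1/(\lambda K)$. The errors then add up to at least
\begin{equation}\label{barrier}
K\cdot Ld\eta^2\gtrsim LD^2/K .
\end{equation}
In an analysis that pays this error at every step, less noise can only help, and even exact gradients give $1/K$.

In this paper we show that, with a moderate amount of noise, LION recovers all but a polynomially small fraction of \eqref{barrier}. The fresh noise in the current gradient smooths the sign. The extra weight that LION gives to the current gradient then acts as a friction, which removes the energy that the sign steps inject. The friction is nonlinear, and it could fail if the gradient fluctuated strongly in a few coordinates. We prove that this does not happen.

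\noindent\textbf{Paper organization.} Section \ref{sec:bg} gives the background and our contributions. Section \ref{sec:ca} states the results and outlines the argument. Section \ref{sec:c} concludes and lists the limitations. The proofs are in \ref{sec:p}.

\section{Background}\label{sec:bg}

We consider the problem $\min_{\btheta\in\R^d}f(\btheta)$, where $f$ is accessed through stochastic gradients. If LION starts in the box $\|\btheta\|_\infty\le1/\lambda$ and $\eta\lambda\le1$, it stays there \cite{lionk,dong}.

\subsection{Notations}

Superscripts count iterations and the subscript $i$ denotes a coordinate. We write $f^\star=\min f$ and $D=\sqrt d/\lambda$. The expectation $\E_k$ is conditional on the noise of iterations $1,\dots,k-1$. The letter $C$ denotes constants that depend only on the number $B$ in Assumption \ref{a3} and may change from line to line. The symbol $\bO$ hides such constants, and $\tilde\bO$ also hides powers of $\log K$.

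\subsection{Related Work}

Chen et al.\ \cite{lionk} gave a Lyapunov function for LION and identified the box constraint. Nonconvex rates were proved in \cite{dong} and extended to heavy-tailed noise in \cite{yu,sfyraki}. LION is a stochastic Frank--Wolfe method on the box \cite{sfyraki}. For such methods on convex problems, momentum gives the rate $K^{-1/3}$ \cite{mokhtari}, variance reduction gives $K^{-1/2}$ \cite{onesample}, and exact gradients give $K^{-1}$ \cite{jaggi}. If $f$ is only assumed smooth in the $\ell_\infty$ norm, the natural norm for sign steps, then $1/K$ is optimal in high dimension up to a logarithm \cite{guzman}. Our proof uses Euclidean smoothness in an essential way.

Faster rates are known under further assumptions or for other algorithms. Frank--Wolfe is asymptotically faster on polytopes under a constraint qualification \cite{bach}. The closest work to ours is that of Dubois-Taine et al.\ \cite{dubois}, who smooth the linear minimization step by random perturbations. They need $\tilde\bO(\max\{\epsilon^{-1/2},(p\epsilon)^{-1}\})$ iterations for accuracy $\epsilon$ when $p$ perturbed steps are averaged in each iteration. LION takes one such step, and for $p=1$ their bound is again $1/K$. Deliberately randomized signs are studied in \cite{stosign} for nonsmooth problems.

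Several of our tools are borrowed. The potential function is that of \cite{lionk}, smoothed by the noise as in follow-the-perturbed-leader \cite{kalai,abernethy}. Control theory supplies the smoothing of a relay by dither \cite{dither}, and the use of time-shifted inequalities and of the primitive of a nonlinearity \cite{popov,zamesfalb}. We use Marton's transportation inequality \cite{marton}, together with the principle that a short description of a trajectory reveals little about its noise \cite{russo}.

\subsection{Contributions}

Our main contribution is a rate for unmodified LION that is polynomially faster than $LD^2/K$, uniformly over smooth convex functions and over the dimension (Theorem \ref{main}). To our knowledge it is the first such rate. The range of noise levels that it covers extends to the statistical limit. The main new ingredient is Lemma \ref{spread}, which shows that gradient increments are spread over the coordinates. This is a provable relative of the gradient density measured in \cite{dong}.

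\section{Convergence Rate Analysis}\label{sec:ca}

Algorithm \ref{alg} is LION as given in \cite{lion}.

\begin{algorithm}[H]
\caption{LION}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\btheta^1$ and $\m^0=\mathbf 0$
\FOR{$k=1,2,\dots$}
\STATE Draw a stochastic gradient $\g^k$ at $\btheta^k$
\STATE $\bc^k\leftarrow\beta_1\m^{k-1}+(1-\beta_1)\g^k$
\STATE $\btheta^{k+1}\leftarrow\btheta^k-\eta(\sign(\bc^k)+\lambda\btheta^k)$
\STATE $\m^k\leftarrow\beta_2\m^{k-1}+(1-\beta_2)\g^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[$L$-smoothness]\label{a1}
$\nabla f$ is $L$-Lipschitz on $\R^d$ in the Euclidean norm.
\end{assumption}

\begin{assumption}[Convexity]\label{a2}
$f$ is convex and has a global minimizer $\btheta^\star$ with $\|\btheta^\star\|_\infty\le1/\lambda$.
\end{assumption}

\begin{assumption}[Regular noise]\label{a3}
$\g^k=\nabla f(\btheta^k)+\sigma\bzeta^k/\sqrt d$, where $\sigma>0$ and the $\bzeta^k$ are i.i.d.\ with independent coordinates. Coordinate $i$ has mean zero, variance at most one, distribution function $P_i$, and a positive $B$-Lipschitz density $p_i$ with $P_i(1-P_i)\le Bp_i$.
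\end{assumption}

Thus $\g^k$ is unbiased with variance at most $\sigma^2$, as in \cite{dong}. The standardized Gaussian, Laplace, logistic and Gumbel laws all qualify, so the noise need not be symmetric. We use the following setting, with a single parameter $\gamma\in(0,1/4]$:
\begin{equation}\label{setting}
\eta\lambda=1-\beta_2=\gamma,\qquad 1-\beta_1=\sqrt\gamma,\qquad \|\btheta^1\|_\infty\le\frac1\lambda,\qquad K\ge\frac{12}{\gamma}\log\frac1\gamma .
\end{equation}
It does not involve $L$, $\sigma$ or $d$.

\subsection{General Case}

We start from a bound that still contains the term \eqref{barrier}.

\begin{lemma}\label{base}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{setting} hold. Then
\[
\E f(\btheta^K)-f^\star\le C\left(\gamma LD^2+\sqrt\gamma\,\sigma D\right).
\]
\end{lemma}

The first term dominates when $\sigma\le\sqrt\gamma LD$. Our main theorem reduces it by a factor $\varepsilon$.

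\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{setting} hold, and that $\sigma\le\sqrt\gamma LD$. Let
\[
\varepsilon=\left(\frac{\gamma LD}{\sigma}\right)^{1/110}+\left(\frac{\sigma}{\sqrt\gamma LD}\right)^{1/40}.
\]
Then Algorithm \ref{alg} satisfies
\begin{align*}
(i)\quad&\frac2K\sum_{K/2<k\le K}\left(\E f(\btheta^k)-f^\star\right)\le C\varepsilon\,\gamma LD^2,\\
(ii)\quad&\E f(\btheta^K)-f^\star\le C\sqrt\varepsilon\,\gamma LD^2 .
\end{align*}
\end{theorem}

Substituting $\gamma=12\log K/K$ gives the rate.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a3} hold with $\sigma=LDK^{-\nu}$, where $1/2<\nu<1$ and $K\ge300$. Use \eqref{setting} with $\gamma=12\log K/K$. Then
\[
\frac2K\sum_{K/2<k\le K}\left(\E f(\btheta^k)-f^\star\right)=\tilde\bO\left(\frac{LD^2}{K^{1+c}}\right),\qquad c=\min\left\{\frac{1-\nu}{110},\frac{2\nu-1}{80}\right\}.
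\]
The last iterate satisfies the same bound with $c/2$ in place of $c$. For $\nu=19/30$ we have $c=1/300$.
\end{corollary}

The condition $\nu<1$ says that the noise exceeds the change of the gradient in one step. If exact gradients are available, it can be met by adding Gaussian noise.

The condition $\nu>1/2$ is necessary for every algorithm, by the classical $\sigma D/\sqrt K$ lower bound \cite{ny}. To see it in our setting, take Gaussian noise, $0\le\nu\le1/2$, and $f(\btheta)=\frac{\sigma}{2D\sqrt K}\|\btheta-\btheta^\star\|_2^2$ with $\btheta^\star$ uniform on $\{\pm1/\lambda\}^d$. After $K$ queries, each sign of $\btheta^\star$ is guessed wrongly with constant probability.

The proof of Theorem \ref{main} applies convexity across many steps at once, so that no curvature error appears. In exchange, the gradient at one time is paired with the mean sign step at another. If the mean step were linear in the gradient, these pairings would sum to a square and have the right sign. It is close to linear in each coordinate whose gradient fluctuates by much less than the noise. However, Euclidean estimates allow all of the fluctuation to sit in a few coordinates, and we exclude this in three steps:
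\begin{enumerate}
\item Large fluctuations have a short description. Conditioning on it leaves most of the noise fresh.
\item Given this description, the iteration is close to a preconditioned gradient method with a deterministic input.
\item We couple that method with its own time shift. This shows that its mean gradient varies slowly, and the mean contains all the large fluctuations.
\end{enumerate}

\subsection{Small Hessian Trace}

The difficulty in Theorem \ref{main} comes from functions that are strongly curved in many directions. Without them, the error \eqref{barrier} need not be recovered, and a one-step smoothing argument in the spirit of \cite{dubois} suffices. We record this easier case to show how large the gain can be.

\begin{theorem}\label{trace}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{setting} hold, and that $f$ is $C^2$ with $\tr\nabla^2f\le\cT$ on $\R^d$. There is $C_1$, depending only on $B$, such that $\sigma\ge C_1\gamma LD$ implies
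\[
\E f(\btheta^K)-f^\star\le C\left(\sqrt\gamma\,\sigma D+\gamma\cT D^2/d\right).
\]
\end{theorem}

For $\gamma=12\log K/K$, $\sigma=C_1\gamma LD$ and $\cT\le Ld/\sqrt K$, this is $\tilde\bO(LD^2K^{-3/2})$.

\section{Conclusion}\label{sec:c}

With regular gradient noise of moderate size, LION converges polynomially faster than $1/K$ on all smooth convex functions, uniformly in the dimension.

The result has clear limits. Its exponent is far from that of Nesterov's method, and we do not know the true exponent for LION. The noise is additive with independent coordinates, which idealizes minibatch noise. The setting \eqref{setting} shares the relation between $\beta_1$ and $\beta_2$ with the default values, but it also ties $\eta\lambda$ to $1-\beta_2$. The proof relies on the noise and on $\beta_1<\beta_2$, but we do not prove that either is necessary.

\appendix
\section{Proof of the Theorems}\label{sec:p}

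We rescale the problem, prove Lemma \ref{base}, establish two lemmas on short stretches of the trajectory, and then prove the theorems. From here on vectors are not written in bold. Scalar functions act coordinatewise, and $\bO(\cdot)$ in a vector identity is a coordinatewise bound.

\subsection{Rescaling}

We use the normalized inner product $\ip xy=d^{-1}\sum_ix_iy_i$, its norm $\|\cdot\|$, and gradients with respect to it. We also write $\|x\|_\Lambda^2=\ip x{\Lambda x}$. Put $\alpha=\sqrt\gamma$, $\beta=1-\gamma$, $\tau=\sigma/(\gamma LD)$, and
\begin{gather*}
x^k=\frac{\theta^k}{\eta},\qquad F(x)=\frac{f(\eta x)-f^\star}{\gamma^2LD^2},\qquad h^k=\nabla F(x^k)=\frac{\nabla f(\theta^k)}{L\eta},\\
\xi^k=\tau\zeta^k,\qquad \mu^k=\frac{m^k}{\alpha L\eta},\qquad u^k=\beta\mu^{k-1}+\alpha h^k .
\end{gather*}
Multiplying $c^k$ by $(1+\alpha)/(\alpha L\eta)$ turns Algorithm \ref{alg} into
\[
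s^k=\sign\left(u^k+h^k+(1+\alpha)\xi^k\right),\qquad x^{k+1}=\beta x^k-s^k,\qquad \mu^k=u^k+\alpha\xi^k .
\]
We let it run forever. Both $x^k$ and $x^\star=\theta^\star/\eta$ have $\ell_\infty$ norm at most $1/\gamma$, so $\|x^{k+1}-x^k\|\le2$. The function $F$ is convex and $1$-smooth. Hence $F^k=F(x^k)$ satisfies $\frac12\|h^k\|^2\le F^k\le2/\gamma^2$, and
\begin{equation}\label{co}
\|\nabla F(x)-\nabla F(y)\|^2\le\ip{\nabla F(x)-\nabla F(y)}{x-y}.
\end{equation}

Let $\phi_i(t)=\E\sign(t+(1+\alpha)\xi^k_i)$. A $B$-Lipschitz density $p$ has mass at least $p(t)^2/(2B)$ on each side of $t$. So $p_i\le\sqrt B$, and the variance bound gives $|t|p_i(t)\le\sqrt{2B}$. Together with Assumption \ref{a3}, this yields
\begin{equation}\label{phi}
\begin{gathered}
0<\phi'\le C/\tau,\qquad |\phi'(t)-\phi'(t')|\le C|t-t'|/\tau^2,\\
1-\phi^2\le C\tau\phi',\qquad |\phi(\beta^jt)-\phi(t)|\le C\gamma j .
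\end{gathered}
\end{equation}
Define the slow velocity, the rounding noise and the friction by
\[
v^k=-\gamma x^k-\phi(u^k),\quad e^k=s^k-\phi(u^k+h^k),\quad \Gamma^k=\ip{h^k}{\phi(u^k+h^k)-\phi(u^k)} .
\]
The $e^k$ are martingale differences. Since $\phi$ is increasing and Lipschitz, we have $\Gamma^k\ge0$ and
\begin{equation}\label{fric}
\|\phi(u^k+t'h^k)-\phi(u^k+th^k)\|^2\le C(t'-t)\Gamma^k/\tau\qquad(0\le t\le t'\le1).
\end{equation}

\subsection{Proof of Lemma \ref{base}}

\begin{proof}
Let
\[
V(u)=\frac1\alpha\Big(\frac1d\sum_i\E|u_i+(1+\alpha)\xi^1_i|+\gamma\ip u{x^\star}\Big).
\]
This function is convex and nonnegative, with $V(0)\le2\tau/\alpha$. Its gradient $(\phi(u)+\gamma x^\star)/\alpha$ is $C/(\alpha\tau)$-Lipschitz. Put $V^k=V(\mu^{k-1})$. Smoothness gives $\E_kV^{k+1}\le V(u^k)+C\alpha\tau$, and convexity gives
\[
V(u^k)\le\beta V^k+\gamma V(0)+\ip{\phi(u^k)+\gamma x^\star}{h^k}.
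\]
Using $\ip{h^k}{x^k-x^\star}\ge F^k$, we obtain
\begin{equation}\label{V}
\E_kV^{k+1}\le\beta V^k-\gamma F^k-\ip{h^k}{v^k}+C\alpha\tau .
\end{equation}
Smoothness of $F$ gives $\E_kF^{k+1}\le F^k+\ip{h^k}{v^k}-\Gamma^k+2$. Therefore $W^k=F^k+V^k$ satisfies
\begin{equation}\label{W}
\E_kW^{k+1}\le\beta W^k-\Gamma^k+2+C\alpha\tau .
\end{equation}
Since $W^1\le2/\gamma^2+2\tau/\alpha$, the condition on $K$ gives $\E W^K\le C(1+\alpha\tau)/\gamma$. Multiplying by $\gamma^2LD^2$ proves the lemma.
\end{proof}

The constant $2$ in \eqref{W} is the curvature error of \eqref{barrier}. We now remove it.

\subsection{The Freezing Lemma}\label{sec:freeze}

Until the end of the proof of Theorem \ref{main}, we assume $\alpha\tau\le1$. Then $\E W^k\le C\gamma^{-2}$ for all $k$.

\emph{A random time.} Fix an integer $k_0\ge6\gamma^{-1}\log(1/\gamma)$. Let $\mathsf k\ge1$ be independent of the noise, with law $\pi_k\propto e^{-\gamma|k-k_0|/2}$. For a process $X^k$ we write $X_j=X^{\mathsf k+j}$. From now on the subscripts $j,l$ denote such relative times, and $\E$ also averages over $\mathsf k$.

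For $0\le j\le1/\gamma$, the ratio $\pi_{k+j}/\pi_k$ lies between $e^{-\gamma j/2}$ and $e^{\gamma j/2}$, and $\sum_{k\le j}\pi_k\le\gamma^3$. So whenever $\sup_k\E|X^k|\le C\gamma^{-2}$,
\begin{align}
|\E X_j-\E X_0|&\le\gamma j\,\E|X_0|+C\gamma,\label{S1}\\
(1-\gamma j/2)\,\E X_0-C\gamma&\le\E X_j\le2\,\E X_0\qquad\text{if }X\ge0 .\label{S2}
\end{align}
Combining \eqref{W} and \eqref{S2} gives $\frac\gamma2\E W_0+\E\Gamma_0\le C$. Hence, for $j\le1/\gamma$,
\begin{equation}\label{apriori}
\E W_0\le C/\gamma,\qquad\E\Gamma_j\le C,\qquad\E\|h_j\|\le C/\alpha .
\end{equation}
Our goal is to show
\begin{equation}\label{goal}
\E W_0\le C\varepsilon/\gamma .
\end{equation}
Put $N=1/\varepsilon$. By \eqref{apriori}, we may assume that $N$ exceeds any given constant depending on $B$. The definition of $\varepsilon$ gives
\begin{equation}\label{scales}
\tau\ge N^{110},\qquad\alpha\tau\le N^{-40}.
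\end{equation}
We set $M=N^3$, $n=\lceil N\tau\rceil$, $J=\lceil M\tau\rceil$ and $a=M^6\sqrt\tau$.

\emph{Frozen quantities.} Let $\cF_0$ be generated by $\mathsf k$ and the noise before time $\mathsf k$. Define
\begin{gather*}
v=v_0,\qquad\varphi(t)=\phi(u_0+t)-\phi(u_0),\qquad\Lambda=\operatorname{diag}\phi'(u_0+h_0),\qquad\Delta_j=h_j-h_0,\\
\hat e_j=\sign\left(u_0+h_0+(1+\alpha)\xi_j\right)-\phi(u_0+h_0),\qquad w_j=\sum_{l<j}\hat e_l .
\end{gather*}
Sums over relative times start at $0$ unless stated otherwise. Given $\cF_0$, the $\hat e_j$ are i.i.d.\ and centered. Their coordinates are independent, with variances at most $C\tau\Lambda_{ii}$. Unrolling $u_l=\beta u_{l-1}+\alpha h_l+\alpha\beta\xi_{l-1}$ gives
\begin{equation}\label{unroll}
\beta^{-j}u_j=u_0+\omega_jh_0+z_j,\quad\omega_j=\alpha\sum_{l=1}^j\beta^{-l},\quad z_j=\alpha\sum_{l=1}^j\beta^{-l}(\Delta_l+\beta\xi_{l-1}).
\end{equation}
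For $j\le2J$ we have $j\le1/\gamma$, $\beta^{-j}\le2$ and $\omega_j\le2\alpha j\le1/4$.

\begin{lemma}\label{freeze}
For $0\le j\le j+l\le2J$:
\begin{enumerate}
\item[(a)] $\E\|h_{j+l}-h_j\|^2+\E\|x_{j+l}-x_j-lv\|^2\le C(l+l^2/\tau)$;
\item[(b)] $\E\ip{\Delta_j}v\le C$;
\item[(c)] $\E\|z_j\|^2\le C\alpha j\tau$ and $\E\|w_j-\sum_{l<j}e_l\|^2\le Cj/\sqrt\tau$;
\item[(d)] $x_j=x_0+jv-\sum_{l<j}\varphi(h_l)-w_j+o_j$, where $\E\|o_j\|^2\le C\tau/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j=\max_{l\le j}\E\|\Delta_l\|^2$ and $\cE_j=\alpha j/\tau+\alpha^2j^2Q_j/\tau^2$. Then $\gamma^2j^2\le\cE_j$ and
\[
\E\|z_j\|^2\le C\alpha^2(j^2Q_j+j\tau^2)\le C\tau^2\cE_j .
\]
By \eqref{unroll},
\[
u_0+h_j=\beta^{-j}\left(u_j+(1-\omega_j')h_j\right)+\omega_j\Delta_j-z_j,
\]
where $\omega'_j=1-\beta^j(1-\omega_j)\in[0,3\alpha j]$. Apply $\phi$ to \eqref{unroll} and to this identity. Using \eqref{phi}, \eqref{fric} and \eqref{apriori}, we get
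\begin{equation}\label{frozen}
\E\|\phi(u_j)-\phi(u_0)\|^2+\E\|\phi(u_j+h_j)-\phi(u_0+h_j)\|^2\le C\cE_j .
\end{equation}
Using \eqref{fric} once more, we have $\E\|\varphi(h_j)\|^2\le C(1/\tau+\cE_j)$. Moreover,
\begin{equation}\label{step}
x_{j+1}-x_j=v-\varphi(h_j)-e_j+r_j,\qquad\E\|r_j\|^2\le C\cE_j,
\end{equation}
where $r_j=\phi(u_0+h_j)-\phi(u_j+h_j)-\gamma(x_j-x_0)$.

Next we write
\[
\ip{\Delta_j}v=\left(\ip{h_j}{v_j}-\ip{h_0}{v_0}\right)+\gamma\ip{h_j}{x_j-x_0}+\ip{h_0+\Delta_j}{\phi(u_j)-\phi(u_0)} .
\]
The first two terms have mean at most $C\alpha j$, by \eqref{S1} and \eqref{apriori}. In the third, $\phi(u_j)-\phi(u_0)=\varphi(\omega_jh_0+z_j)+\bO(\gamma j)$. In each coordinate,
\[
h_0\,\varphi(\omega_jh_0+z_j)\le h_0\,\varphi(h_0)+Cz_j^2/\tau .
\]
This follows from monotonicity if $|z_j|\le|h_0|/2$, and from the Lipschitz bound otherwise. With \eqref{frozen} and the Cauchy--Schwarz inequality, we find
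\begin{equation}\label{drift}
\E\ip{\Delta_j}v\le C\left(1+\tau\cE_j+\sqrt{Q_j\cE_j}\right).
\end{equation}

By \eqref{co}, $\|\Delta_j\|^2\le2j\ip{\Delta_j}v+\|x_j-x_0-jv\|^2$. Put $Q=Q_{\lfloor\tau\rfloor}/\tau$, which is finite. For $j\le\tau$, \eqref{step} and \eqref{drift} give
\[
\E\|\Delta_j\|^2\le Cj(1+\alpha\tau Q).
\]
So $Q\le C(1+\alpha\tau Q)$. As $\alpha\tau$ is small, $Q\le C$, and $\E\|\Delta_j\|^2\le Cj$ for $j\le\tau$. The first bound in (a) follows from \eqref{S2} and the triangle inequality.

Consequently $Q_j\le CM^2\tau$ for $j\le2J$, and \eqref{scales} gives $\cE_j\le C\alpha j/\tau$. This proves the first bound in (c). It also gives the second bound in (a) through \eqref{step}, and (b) through \eqref{drift}.

The $e_l-\hat e_l$ are martingale differences. In each coordinate, their conditional variance is at most $2|\phi(u_l+h_l)-\phi(u_0+h_0)|$. This vector has second moment at most $C/\tau$, which proves the second bound in (c). Finally, summing \eqref{step} gives
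\[
\E\|o_j\|^2\le C\left(\alpha J^3/\tau+J/\sqrt\tau\right)\le C\tau/M.\qedhere
\]
\end{proof}

\subsection{The Spreading Lemma}

Let $\operatorname{tail}(t)=t\,\one\{|t|>8a\}$ and $T_l=\operatorname{tail}(\Delta_l)$. Lemma \ref{freeze}(a) only gives $\E\|T_n\|^2\le CN^2\tau$. The next lemma gains a factor $N^3$.

\begin{lemma}\label{spread}
For $0\le l\le n$, we have $\E\|T_l\|^2\le C\tau/N$.
\end{lemma}

We use Marton's inequality \cite{marton}. Let $\mathsf P$ be a product law on a product of $d$ finite sets, and let $\mathsf Q$ be any law on that space. Then there is a coupling $Y\sim\mathsf Q$, $Y'\sim\mathsf P$ with
\[
\frac1d\sum_i\Pr(Y_i\ne Y_i')\le\sqrt{\frac{\mathrm{KL}(\mathsf Q\|\mathsf P)}{2d}} .
\]

\begin{proof}
\emph{Step 1: a short description.} Let $[j]$ be the largest multiple of $\lceil\tau/M^3\rceil$ that is at most $j$. By Lemma \ref{freeze}(a), for $j\le J$,
\begin{equation}\label{sample}
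\E\|h_j-h_{[j]}\|^2\le C\tau/M^3,\qquad\E\|\Delta_j\|^2\le CM^2\tau .
\end{equation}
Obtain $q_j$ from $\Delta_{[j]}$ by rounding each coordinate toward zero to a multiple of $a$. Let $Z=(q_j)_{j\le J}$, and let $\cG$ be generated by $\cF_0$ and $Z$.

Gibbs' inequality, with weights proportional to $M^{-10|y|}$, shows that an integer random variable $Y$ has entropy at most $10\log M\cdot\E Y^2+3M^{-10}$. We have $\E\|q_j/a\|^2\le CM^{-10}$, and $[j]$ takes at most $CM^4$ values. Hence the entropy of $Z$ satisfies
\[
\mathrm H(Z)\le CdM^{-6}\log M .
\]

Given $\cF_0$, the $d$ coordinate sequences of $\hat e=(\hat e_j)_{j\le J}$ are independent. The mean divergence of the law of $\hat e$ given $\cG$ from its law given $\cF_0$ is a conditional mutual information, so it is at most $\mathrm H(Z)$. We apply Marton's inequality conditionally on $\cG$, and then Jensen's inequality. This yields a sequence $e'$, on an enlarged probability space, with two properties:
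\begin{itemize}
\item the law of $e'$ given $\cG$ is the law of $\hat e$ given $\cF_0$;
\item the expected fraction of coordinates in which the sequences $e'$ and $\hat e$ differ is at most $CM^{-3}\sqrt{\log M}$.
\end{itemize}
Let $w_j'=\sum_{l<j}e_l'$. The coordinates of $w_j$ and $w_j'$ have eighth moments at most $CJ^4$. By H\"older's inequality,
\begin{equation}\label{ww}
\E\|w_j-w_j'\|^2\le CJ\left(M^{-3}\sqrt{\log M}\right)^{3/4}\le C\tau/M .
\end{equation}

\emph{Step 2: a reference iteration.} The nonlinear remainder
\[
\rho(t)=\varphi(h_0+t)-\varphi(h_0)-\Lambda t
\]
satisfies $|\rho'(t)|\le C\min\{1/\tau,|t|/\tau^2\}$. Define $y_0=x_0$, $h_j'=\nabla F(y_j)$ and
\begin{equation}\label{ref}
y_{j+1}=y_j+v-\varphi(h_0)-\Lambda(h_j'-h_0)-\rho(q_j)-e_j' .
\end{equation}
By \eqref{sample} and \eqref{scales},
\[
\E\|\rho(\Delta_j)-\rho(q_j)\|^2\le C\left(\frac1{M^3\tau}+\frac{a^2M^2\tau}{\tau^4}\right)\le\frac C{M^3\tau}.
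\]
Put $\Sigma_j=\sum_{l<j}(h_l-h_l')$. The last bound, \eqref{ww} and Lemma \ref{freeze}(d) show that
\[
x_j-y_j=\kappa_j-\Lambda\Sigma_j\qquad\text{with}\qquad\E\|\kappa_j\|^2\le C\tau/M .
\]
Insert this into \eqref{co}. Since $\Lambda\preceq\frac12I$, we get the pathwise inequality
\[
\tfrac12\|h_j-h_j'\|^2+\|\Sigma_{j+1}\|_\Lambda^2-\|\Sigma_j\|_\Lambda^2\le\|\kappa_j\|^2 .
\]
Summing it and using $\|\Lambda\Sigma_j\|^2\le C\|\Sigma_j\|_\Lambda^2/\tau$, we obtain
\begin{equation}\label{close}
\sum_{j\le J}\E\|h_j-h_j'\|^2\le C\tau^2,\qquad\max_{j\le J}\E\|x_j-y_j\|^2\le C\tau .
\end{equation}

Let $X_j=\E[y_j\mid\cG]$, $G_j=\E[h_j'\mid\cG]$ and $\bar\Delta_j=\E[\Delta_{[j]}\mid\cG]$. Then $\|\bar\Delta_j-q_j\|_\infty\le a$. Also $G_j-h_0-\bar\Delta_j=\E[h_j'-h_{[j]}\mid\cG]$, so \eqref{sample} and \eqref{close} give
\[
\sum_{j\le J}\E\|G_j-h_0-\bar\Delta_j\|^2\le C\tau^2 .
\]
This has two consequences. First, with $A_j=\Delta_{[j]}-\bar\Delta_j$,
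\begin{equation}\label{split}
h_j=G_j+A_j+A_j',\qquad\|A_j\|_\infty\le2a,\qquad\sum_{j\le J}\E\|A_j'\|^2\le C\tau^2 .
\end{equation}
Second, taking the conditional mean of \eqref{ref} gives
\begin{equation}\label{mean}
X_{j+1}-X_j=v-\varphi(G_j)+r_j',\qquad\sum_{j\le J}\E\|r_j'\|^2\le C .
\end{equation}
Here $r_j'=\rho(G_j-h_0)-\rho(q_j)$. To bound it, we compared both terms with $\rho(\bar\Delta_j)$ and used $\E\|\rho(\bar\Delta_j)-\rho(q_j)\|^2\le Ca^2M^2/\tau^3$.

\emph{Step 3: coupling with a time shift.} In this step, expectations are conditional on $\cG$. Write $\Var(Y)=\E\|Y-\E Y\|^2_{\Lambda^{-1}}$. The iteration \eqref{ref} applies the map $y\mapsto y-\Lambda\nabla F(y)$, and then adds a deterministic input and i.i.d.\ noise. By \eqref{co}, this map is nonexpansive in $\|\cdot\|_{\Lambda^{-1}}$. Since $\Var(e_j')\le C\tau$, it follows that $\Var(y_j)\le Cj\tau$.

Fix $1\le b\le\tau$. Let $y^+$ solve \eqref{ref} with $b$ new independent noise vectors followed by $e_0',e_1',\dots$. It has the same law as $y$. Put
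\[
\delta y_j=y^+_{j+b}-y_j,\qquad\delta h_j=\nabla F(y^+_{j+b})-\nabla F(y_j).
\]
Their means are $X_{j+b}-X_j$ and $G_{j+b}-G_j$. The noise cancels in the difference, so $\delta y_{j+1}$ equals $\delta y_j-\Lambda\,\delta h_j$ plus a deterministic vector. Hence
\begin{align*}
\Var(\delta y_j)-\Var(\delta y_{j+1})
&=2\E\ip{\delta y_j}{\delta h_j}-2\ip{\E\delta y_j}{\E\delta h_j}-\E\|\delta h_j-\E\delta h_j\|_\Lambda^2\\
&\ge2\|\E\delta h_j\|^2-2\ip{\E\delta y_j}{\E\delta h_j},
\end{align*}
where the last line uses \eqref{co}. For any integer $0\le b_0\le\tau$, we have $\Var(\delta y_{b_0})\le C\tau^2$. Summing gives
\begin{equation}\label{shift}
\sum_{j=b_0}^{J-b}\|G_{j+b}-G_j\|^2\le C\tau^2+\sum_{j=b_0}^{J-b}\ip{X_{j+b}-X_j}{G_{j+b}-G_j}.
\end{equation}

\emph{Step 4: the mean gradient varies slowly.} We return to full expectations. Choose $C_0\ge1$, depending only on $B$, such that $\phi'\le C_0/\tau$. Let $b_0=\lfloor\tau/(2C_0)\rfloor$ and
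\[
S=\max_{1\le b\le b_0}\ \sum_{j=b_0}^{J-b}\E\|G_{j+b}-G_j\|^2<\infty .
\]
Take $b$ attaining the maximum. By \eqref{mean},
\[
X_{j+b}-X_j=b\left(v-\varphi(G_{j+b})\right)+\sum_{l<b}\left(\varphi(G_{j+b})-\varphi(G_{j+l})+r'_{j+l}\right).
\]
By Cauchy--Schwarz, the sum over $l$ contributes at most $S/2+C\tau\sqrt S$ to the mean of the right side of \eqref{shift}.

For the first term, define
\[
\Phi(G)=\frac1d\sum_i\int_0^{G_i}\varphi_i(t)\,dt\ge0,\qquad\Xi(G)=\ip v{G-h_0}-\Phi(G).
\]
The function $\Xi$ is concave, so
\[
\ip{v-\varphi(G_{j+b})}{G_{j+b}-G_j}\le\Xi(G_{j+b})-\Xi(G_j).
\]
The sum telescopes, and we obtain
\begin{equation}\label{popov}
\frac S2\le C\tau^2+C\tau\sqrt S+b\sum_{J-b<j\le J}\E\,\Xi(G_j)-b\sum_{b_0\le j<b_0+b}\E\,\Xi(G_j).
\end{equation}

To bound the boundary terms, note that \eqref{co} implies
\begin{equation}\label{along}
l\,\ip v{\nabla F(x)-\nabla F(y)}\ge-\tfrac14\|x-y-lv\|^2 .
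\end{equation}
For $J-b<j\le J$, apply this to $(x_{j+b_0},y_j)$ with $l=b_0$. By \eqref{close} and Lemma \ref{freeze}(a), the right side has mean at least $-C\tau$. Lemma \ref{freeze}(b) then gives
\[
\E\,\Xi(G_j)\le\E\ip v{h_j'-h_0}\le C+\E\ip v{\Delta_{j+b_0}}\le C .
\]
For $b_0\le j<b_0+b$, apply \eqref{along} to $(y_j,x_0)$ with $l=j$. In the same way, $\E\ip v{G_j-h_0}\ge-C$. For these $j$, \eqref{close} and Lemma \ref{freeze}(a) also give $\E\|G_j-h_0\|^2\le C\tau$. Since $\Phi(h_0)\le\Gamma_0$ and $\Phi$ is $C/\tau$-smooth, \eqref{fric} yields
\[
\Phi(G_j)\le C\Gamma_0+C\|G_j-h_0\|^2/\tau .
\]
Thus $\E\,\Xi(G_j)\ge-C$. Substituting both bounds in \eqref{popov}, we conclude that $S\le C\tau^2$.

\emph{Step 5: conclusion.} A lag $l\le n$ is a sum of at most $CN$ lags, each at most $b_0$. Therefore
\[
\sum_{j=b_0}^{J-l}\E\|G_{j+l}-G_j\|^2\le CN^2\tau^2 .
\]
If $|t'|\le4a$, then $|\operatorname{tail}(t+t')|\le2|t|$. By \eqref{split},
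\[
\sum_{j=b_0}^{J-l}\E\|\operatorname{tail}(h_{j+l}-h_j)\|^2\le CN^2\tau^2 .
\]
There are at least $N^3\tau/2$ terms, so one of them is at most $C\tau/N$. The lower bound in \eqref{S2} transfers this estimate to $j=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Convexity across $l$ steps.} By \eqref{V} and \eqref{S2},
\[
\tfrac\gamma2\E V_0+\gamma\E F_0\le-\E\ip{h_0}{v_0}+C\alpha\tau .
\]
For $1\le l\le n$, \eqref{S2} and convexity give
\[
-\tfrac{\gamma l}2\E F_0-C\gamma\le\E[F_l-F_0]\le\E\ip{h_l}{x_l-x_0}.
\]
Add $l$ times the first inequality to the second. Using \eqref{S1} and \eqref{apriori}, we get
\[
\tfrac{\gamma l}2\E W_0\le\E\ip{h_l}{x_l-x_0-lv_l}+C\alpha n^2 .
\]
Here
\[
x_l-x_0-lv_l=\sum_{j<l}\left(\gamma(x_l-x_j)-\phi(u_j+h_j)+\phi(u_l)-e_j\right).
\]
By \eqref{phi} and \eqref{unroll}, $\phi(u_j+h_j)-\phi(u_l)=\chi_{jl}+\bO(\gamma n)$, where
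\[
\chi_{jl}=\varphi(\beta^{-j}h_j+\omega_jh_0+z_j)-\varphi(\omega_lh_0+z_l).
\]
Since $\E\|h_l\|\le C/\alpha$ and $\alpha n\le2N^{-39}$, we arrive at
\begin{equation}\label{ab}
\frac{\gamma l}2\E W_0\le-\underbrace{\sum_{j<l}\E\ip{h_l}{\chi_{jl}}}_{\text{term (a)}}-\underbrace{\E\Big\langle h_l,\sum_{j<l}e_j\Big\rangle}_{\text{term (b)}}+\frac{Cn}N .
\end{equation}
Let $\mathcal I$ be the set of coordinates in which $|h_0|\le32a$. Put $\bar h_j=\one_{\mathcal I}(h_j-T_j)$, so that $\|\bar h_j\|_\infty\le40a$.

\emph{Term (a).} Fix a coordinate and let $R=|T_j|+|T_l|+|z_j|+|z_l|$. We claim that
\begin{equation}\label{point}
h_l\,\chi_{jl}\ge\bar h_l\,\Lambda\bar h_j-\frac C\tau\left(R^2+aR+\alpha na^2+\frac{a^3}\tau\right).
\end{equation}
There are three cases.
\begin{itemize}
\item In $\mathcal I$, we have $h_l=\bar h_l+T_l$. By \eqref{phi},
\[
\chi_{jl}=\Lambda\bar h_j+\bO\left((R+\alpha na+a^2/\tau)/\tau\right).
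\]
Multiplying and using $a\le\tau$ gives \eqref{point}.
\item Outside $\mathcal I$, we have $\bar h_j=0$ and $|\Delta_j|\le|h_0|/4+|T_j|$, and likewise for $l$. Suppose that $R\le|h_0|/4$. Then $h_l$ has the sign of $h_0$, and so does the difference of the two arguments in $\chi_{jl}$. Hence $h_l\chi_{jl}\ge0$.
\item Outside $\mathcal I$ with $R>|h_0|/4$, each of $h_0,h_j,h_l$ is $\bO(R)$. Hence $|h_l\chi_{jl}|\le CR^2/\tau$.
\end{itemize}
Note that $a|T_j|\le T_j^2$. By Lemma \ref{spread}, Lemma \ref{freeze}(c) and \eqref{scales}, the error in \eqref{point}, averaged over coordinates, has mean at most
\[
C\left(\frac1N+N^{18}\sqrt{\alpha n}+N^{36}\alpha n+\frac{N^{54}}{\sqrt\tau}\right)\le\frac CN .
\]
Therefore
\[
\text{term (a)}\ge\sum_{j<l}\E\ip{\bar h_l}{\Lambda\bar h_j}-Cn/N .
\]

\emph{Term (b).} Both $\sum_{j<l}e_j$ and $w_l$ are centered given $\cF_0$. Thus
\begin{align*}
\text{term (b)}={}&\E\ip{\bar h_l}{w_l}+\E\ip{\one_{\mathcal I}T_l}{w_l}\\
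&+\E\Big\langle\Delta_l,\sum_{j<l}e_j-w_l\Big\rangle+\E\ip{\Delta_l}{\one_{\mathcal I^c}w_l}.
\end{align*}
We bound the last three terms in absolute value. The first is at most $C\sqrt{n\tau/N}$ by Lemma \ref{spread}. The second is at most $CN\sqrt{n\tau}\,\tau^{-1/4}$ by Lemma \ref{freeze}(a) and (c).

For the third, take a coordinate $i\notin\mathcal I$. Integrating $\phi'$ over the part of the interval from $u_0$ to $u_0+h_0$ within distance $a$ of $u_0+h_0$ gives
\[
h_0\varphi(h_0)\ge a\left(a\Lambda_{ii}-Ca^2/\tau^2\right).
\]
The variance of $\hat e_j$ in this coordinate is at most $C\tau\Lambda_{ii}$. Hence
\[
\E\|\one_{\mathcal I^c}w_l\|^2\le Cn\left(\tau\,\E\Gamma_0/a^2+a/\tau\right)\le CnN^{-36},
\]
and the third term is at most $CN^{-17}\sqrt{n\tau}$. All three bounds are at most $Cn/N$.

\emph{Completing the square.} Put $Y_l=\sum_{j<l}(\Lambda\bar h_j+\hat e_j)$. Then \eqref{ab} becomes
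\begin{equation}\label{last}
\tfrac{\gamma l}2\E W_0\le-\E\ip{\bar h_l}{Y_l}+Cn/N .
\end{equation}
The vectors $Y_l$ and $\bar h_l$ are determined before $\xi_l$ is drawn. Therefore
\[
\E\|Y_{l+1}\|^2_{\Lambda^{-1}}=\E\|Y_l\|^2_{\Lambda^{-1}}+2\E\ip{\bar h_l}{Y_l}+\E\|\bar h_l\|_\Lambda^2+\E\|\hat e_l\|^2_{\Lambda^{-1}} .
\]
The last two terms are at most $C\tau$, and $Y_0=0$. So $-\sum_{l\le n}\E\ip{\bar h_l}{Y_l}\le Cn\tau$. Summing \eqref{last} over $1\le l\le n$ gives
\[
\gamma n^2\,\E W_0\le Cn\tau+Cn^2/N\le Cn^2/N .
\]
This proves \eqref{goal}.

\emph{Removing the random time.} We have $\pi_k\ge\gamma/10$ when $|k-k_0|\le1/\gamma$. So, for every integer $k_0\ge K/2$,
\begin{equation}\label{block}
\sum_{|k-k_0|\le1/\gamma}\E W^k\le C\varepsilon/\gamma^2 .
\end{equation}
Cover $(K/2,K]$ by at most $C\gamma K$ such blocks. Since $f(\theta^k)-f^\star\le\gamma^2LD^2\,W^k$, this gives (i).

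If $\varepsilon>1$, then (ii) follows from Lemma \ref{base}. Otherwise, \eqref{W} gives $\E W^K\le\E W^{K-j}+Cj$. Average this over $0\le j\le\sqrt\varepsilon/\gamma$, and use \eqref{block} with $k_0=K$. We get $\E W^K\le C\sqrt\varepsilon/\gamma$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{trace}}

\begin{proof}
Here $\tau\ge C_1\ge1$. Put $\delta=h^{k+1}-h^k$ and $z=\beta u^k+\alpha h^k$, so that $u^{k+1}=z+\alpha(\delta+\beta\xi^k)$. Smoothness and convexity of $V$ at $z$ give
\[
\E_kV(u^{k+1})\le\beta V(u^k)+\E_k\ip{\phi(z)+\gamma x^\star}{h^{k+1}}+\frac C\tau\E_k\|\delta\|^2+C\alpha\tau .
\]
For the convex $1$-smooth function $F$,
\[
F(x)\le F(y)+\ip{\nabla F(x)}{x-y}-\tfrac12\|\nabla F(x)-\nabla F(y)\|^2 .
\]
Take $x=x^{k+1}$, and combine the choices $y=x^k$ and $y=x^\star$ with weights $\beta$ and $\gamma$:
\[
F^{k+1}\le\beta F^k-\ip{s^k+\gamma x^\star}{h^{k+1}}-\tfrac\beta2\|\delta\|^2-\tfrac\gamma2\|h^{k+1}\|^2 .
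\]
By \eqref{phi}, $s^k-\phi(z)=e^k+\psi+\bO(\gamma)$, where $\psi=\phi(z+(\beta-\alpha)h^k)-\phi(z)$. Since $\ip\psi{h^k}\ge\tau\|\psi\|^2/C$, we have $-\ip\psi{h^{k+1}}\le C\|\delta\|^2/\tau$. Also $C\gamma\|h^{k+1}\|-\frac\gamma2\|h^{k+1}\|^2=\bO(\gamma)$ from above.

For the noise term, write $x^{k+1}=\bar x-e^k$. Convexity and Jensen's inequality give
\[
-\E_k\ip{e^k}{h^{k+1}}\le\E_kF(\bar x-2e^k)-F(\bar x).
\]
The coordinates of $-2e^k$ are conditionally independent and centered, and they lie in $[-4,4]$. Each is a conditional mean of a uniform variable on $\{\pm4\}$, which is in turn a conditional mean of an $\mathcal N(0,8\pi)$ variable. By Jensen's inequality and the heat equation, the right side is at most $4\pi\cT/(Ld)$.

If $C_1$ is large enough, the terms in $\|\delta\|^2$ have a nonpositive sum. Then $U^k=F^k+V(u^k)$ satisfies
\[
\E U^{k+1}\le\beta\,\E U^k+C\left(\alpha\tau+\frac{\cT}{Ld}\right),\qquad U^1\le C\left(\gamma^{-2}+\tau/\alpha\right).
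\]
Unrolling this recursion and multiplying by $\gamma^2LD^2$ proves the theorem.
\end{proof}

\end{document}
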